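# RANDOM CELL SIZES AND THE ESTIMATION OF DENSITY FUNCTIONALS WITH ONE DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a second derivative of $\phi$ is needed for the asymptotic normality of histogram and kernel plug-in estimators of $\theta=\int\phi(f(x))dx$. The density $f$ is smooth with non-degenerate critical points, and $\phi$ is smooth near $0$ and $\infty$ but otherwise only continuously differentiable. Among cell sizes with $h_n\to0$ and $nh_n\to\infty$, no deterministic sequence gives $\sqrt n$-consistency for all such $\phi$. If $h_n$ is multiplied by an independent uniform factor, asymptotic normality holds for all of them if and only if $h_n$ is of exact order $n^{-1/3}$. We also determine the admissible bandwidths and, up to endpoints, the admissible exponents when $\phi'$ is Hölder continuous.

*Key words and phrases:* Density functionals, histogram, cell size, randomized quadrature, asymptotic normality.

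## 1. Introduction

Suppose that $X_1,X_2,\dots$ are independent real random variables with common density $f$, and consider

$$\theta=\int\phi(f(x))dx$$

for a known function $\phi$ with $\phi(0)=0$. Grübel (1994) showed that the estimator $T_n$ obtained by substituting a histogram or a kernel estimator for $f$ satisfies

$$\sqrt n(T_n-\theta)\to_{\rm distr}N\big(0,\operatorname{var}\phi'(f(X_1))\big)\tag{1.1}$$

if $\phi''$ is bounded, $f$ is mildly smooth, and the cell size or bandwidth is $n^{-\gamma}$ with $1/4<\gamma<1/2$. He concluded that the smoothing parameter matters little and that histograms do as well as kernels. He left open how far his conditions are necessary, and how the range of $\gamma$ changes without them.

Statement (1.1) involves only the first derivative of $\phi$. Is one derivative enough, and for which cell sizes? We answer this for smooth densities with non-degenerate critical points, such as the normal density. We keep the second derivative near $0$ and $\infty$ and require only continuity of $\phi'$ elsewhere. The results are as follows.

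- No deterministic sequence of cell sizes with $h_n\to0$ and $nh_n\to\infty$ works for all such $\phi$. If $f'^2/f$ is bounded, the best rate that can be guaranteed is $n^{-1/2}(\log n)^{1/4}$.
- A cell size drawn uniformly from $[h_n,2h_n]$ gives (1.1) for all such $\phi$ if and only if $h_n\asymp n^{-1/3}$. The range of exponents thus shrinks to the one that is optimal for estimating $f$ itself (Scott (1979)).
- The kernel estimator needs no randomization, and it retains the range $1/4<\gamma\le1/3$.

We also interpolate between one and two derivatives. Finally we show that, for smoothing parameters of order $n^{-1/3}$, square integrability of $\phi'$ suffices away from the critical values of $f$.

Earlier general results on (1.1) assume more than one derivative. For smooth $\phi$, bias-corrected estimators are studied by Birgé and Massart (1995) and Laurent (1996), and plug-in estimators by Goldstein and Messer (1992), Mason et al. (2010) and, for monotone densities, Mukherjee and Sen (2018). Berrett and Samworth (2019) allow singularities at $0$ but impose Hölder conditions of order greater than one. These authors do not need our condition on the critical points.

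Some individual non-smooth functionals have also been treated. Polonik (1995) obtains the rate $n^{-1/2}$ for the excess mass by a method specific to it. Lepski et al. (1999) show, in the white noise model, that this rate is unattainable for $\int|f|$ uniformly over smoothness balls. The difficult functions there are nearly flat at the level of the kink.

One of our ingredients comes from numerical integration, where a random mesh is known to gain half an order of convergence; see Bakhvalov (1961), Krieg and Novak (2017) and Ullrich (2017). The Fourier argument for Lemma 2.3(d) and the random signs in Lemma 2.4(c) are taken from that literature.

Section 2 contains the results and their proofs. In Section 3 we comment on the assumptions.

## 2. Main results

Let $\hat f_{nh}$ be the histogram with cells $((l-\frac12)h,(l+\frac12)h]$, $l\in\mathbb Z$. Let $\tilde f_{nh}(x)=n^{-1}\sum_{i\le n}K_h(x-X_i)$, where $K_h=h^{-1}K(\cdot/h)$ and $K$ is a bounded symmetric probability density vanishing outside $[-1,1]$. Put

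$$\hat\theta_{nh}:=\int\phi(\hat f_{nh}(x))dx,\qquad\tilde\theta_{nh}:=\int\phi(\tilde f_{nh}(x))dx .$$

Throughout, $(h_n)$ is a deterministic sequence with $h_n\to0$ and $nh_n\to\infty$, and $U$ is uniform on $[1,2]$ and independent of the data. We write $P$ for the distribution of $X_1$ and $P_n$ for the empirical measure. An estimator is called *asymptotically normal* if it satisfies (1.1).

We assume throughout that $f$ satisfies the following condition.

**(F)** $f$ is absolutely continuous with $\int f'^2<\infty$, it is three times continuously differentiable on $\{f>0\}$, and $f''(x)\ne0$ whenever $f(x)>0$ and $f'(x)=0$.

Then $f$ is uniformly continuous and tends to $0$ at $\pm\infty$. Compact subsets of $\{f>0\}$ contain only finitely many critical points.

For $1\le\alpha\le2$ let $\Phi_\alpha$ be the class of functions $\phi=\phi_0+\phi_1$ on $[0,\infty)$ such that

- $\phi_0(0)=0$ and $\phi_0'$ is Lipschitz continuous;
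- $\phi_1$ is continuously differentiable with compact support in $(0,\infty)$, and $\phi_1'$ is Hölder continuous of order $\alpha-1$.

For $\alpha=1$ the Hölder condition is void. The class $\Phi_2$ contains the functions considered by Grübel (1994).

**THEOREM 2.1.** *Assume* (F).

(i) *For every sequence $(h_n)$ and every positive sequence $r_n=o(n^{-1/2}(\log n)^{1/4})$ there is a $\phi\in\Phi_1$ for which $\hat\theta_{nh_n}-\theta$ is not $O_P(r_n)$. On the other hand, if $h_n=c_0(n\log n)^{-1/3}$ with $c_0^3\sup_{f>0}f'^2/f\le\pi^2$, then $\hat\theta_{nh_n}-\theta=O_P(n^{-1/2}(\log n)^{1/4})$ for all $\phi\in\Phi_1$.*

(ii) *The estimator $\hat\theta_{n,Uh_n}$ is asymptotically normal for all $\phi\in\Phi_1$ if and only if*

$$0<\liminf nh_n^3\le\limsup nh_n^3<\infty .$$

*Otherwise it fails to be $\sqrt n$-consistent for some $\phi\in\Phi_1$.*

The proof uses four lemmas, which cover both types of estimator. At the cell centres the histogram coincides with the kernel estimator for $K=1_{[-1/2,1/2)}$. Both estimators can therefore be written as

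$$T_{nh}=\int\phi(\tilde f_{nh})\,dm .$$

Here $m$ is Lebesgue measure in the kernel case, and $m=h\sum_l\delta_{lh}$, with the above $K$, in the histogram case. In both cases $K_h(x-y)m(dx)$ is a probability measure for every $y$. Define the bias and the noise level by

$$B_{nh}(\phi):=ET_{nh}-\theta,\qquad s=s(n,h):=\Big(\frac{\int K^2}{4nh}\Big)^{1/2}.$$

For random $H$, $B_{nH}$ denotes this function of $h$ evaluated at $H$. All bounds below hold for sufficiently small $h$ and $s$, with positive constants $c,C$ that do not depend on $n$ or $h$. Let $\mu(x)$ and $v(x)^2$ be the mean and variance of $\tilde f_{nh}(x)$. Since $v^2\le Cs^2\mu$ and $\int\mu\,dm=1$,

$$\int v^2dm\le Cs^2.\tag{2.1}$$

**LEMMA 2.1.** (a) *If $\phi\in\Phi_1$, then $n\operatorname{var}(T_{nh}-P_n(\phi'\circ f))\to0$ as $h+s\to0$.*

(b) *If $\phi\in\Phi_2$, then $B_{nh}(\phi)=O(h^2+s^2)$.*

(c) *If $\phi(t)=t^2$, then $B_{nh}(\phi)=4s^2-\Delta(h)+O(1/n)$ with $\Delta(h)\asymp h^2$.*

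PROOF. (a) Let $f^-$ be $\tilde f_{nh}$ with the $n$th summand removed. Given the data, draw $V$ from $K_h(x-X_n)m(dx)$ and, independently, $\tau$ uniformly from $[0,1]$. With $Y:=f^-(V)+\tau K_h(V-X_n)/n$ we have

$$n\Big(T_{nh}-\int\phi(f^-)dm\Big)=E(\phi'(Y)\mid X_1,\dots,X_n).$$

The Efron–Stein inequality states that $\operatorname{var}W\le\sum_iE(W-W_i)^2$ for functions $W,W_i$ of the sample such that $W_i$ does not involve $X_i$ (Boucheron et al. (2013), Theorem 3.1). Together with Jensen's inequality it gives

$$n\operatorname{var}(T_{nh}-P_n(\phi'\circ f))\le E\big(\phi'(Y)-\phi'(f(X_n))\big)^2.\tag{2.2}$$

Now $|V-X_n|\le h$, $f^-$ is independent of $(V,X_n)$, and $f$ is bounded and uniformly continuous. Hence $E(Y-f(X_n))^2\to0$. For every $\epsilon>0$ we have $|\phi'(y)-\phi'(t)|\le\epsilon+C_\epsilon|y-t|$, and (a) follows.

(b) By Taylor's formula and (2.1), $ET_{nh}=\int\phi(\mu)dm+O(s^2)$. In the histogram case the integral equals $\int\phi(\bar f)dx$, where $\bar f$ is the cellwise average of $f$. Expanding about $\bar f$ shows that this differs from $\theta$ by at most $C\|f-\bar f\|_2^2\le Ch^2\|f'\|_2^2$.

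In the kernel case we expand about $f$. The quadratic term is $O(\|\mu-f\|_2^2)=O(h^2)$. By symmetry of $K$ the linear term equals

$$-\frac12\iint K_h(x-y)\big(\phi'(f(x))-\phi'(f(y))\big)(f(x)-f(y))\,dx\,dy=O(h^2\|f'\|_2^2).$$

(c) Direct calculation gives the formula, with $\Delta(h)=\|f-\bar f\|_2^2$ for histograms and $\Delta(h)=\|f\|_2^2-\|K_h*f\|_2^2$ for kernels. In the first case, each cell in an interval on which $|f'|\ge c$ contributes at least $ch^3$. In the second, Plancherel's theorem gives $\Delta(h)/h^2\to\|f'\|_2^2\int u^2K(u)du$. □

For $H_n=h_n$ or $H_n=Uh_n$, and $\phi\in\Phi_1$, part (a) yields

$$T_{nH_n}-\theta=B_{nH_n}(\phi)+(P_n-P)(\phi'\circ f)+o_P(n^{-1/2}).\tag{2.3}$$

Everything therefore depends on the bias, and by part (b) it remains to study the bias of $\phi_1$.

Fix $0<a<\max f<a'$. Let $\mathcal E_\alpha\subset\Phi_\alpha$ be the Banach space of continuously differentiable functions on $\mathbb R$ that vanish outside $[a,a']$ and have finite norm

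$$|\phi|_\alpha:=\sup_t|\phi'(t)|+\sup_{t\ne u}\frac{|\phi'(t)-\phi'(u)|}{|t-u|^{\alpha-1}}.$$

Taking square roots stabilizes the variance of the density estimator. We put $g:=\sqrt f$, and $\psi(r):=\phi(r^2)$ for $r>0$, $\psi(r):=0$ otherwise. The map $\phi\mapsto\psi$ is an isomorphism onto the corresponding space for $[\sqrt a,\sqrt{a'}]$.

Let $Z$ be standard normal and write $\psi_u(r):=E\psi(r+uZ)$. Choose a smooth $\chi$ with $0\le\chi\le1$ that has compact support in $\{f>0\}$ and equals $1$ on $\{f\ge a/2\}$. Finally let

$$Q_h(G):=h\sum_lG(lh)-\int G(x)dx$$

be the error of the rectangle rule.

**LEMMA 2.2.** *Uniformly in $\phi\in\mathcal E_1$ with $|\phi|_1\le1$,*

$$ET_{nh}=\int\chi\,\psi_s(g)\,dm+O(h^2+s^2).$$

*Consequently $B_{nh}(\phi)=S_{nh}+A_{nh}+O(h^2+s^2)$, where*

$$S_{nh}:=\int\chi\,(\psi_s(g)-\psi(g))\,dx,$$

*and $A_{nh}:=Q_h(\chi\,\psi_s(g))$ for histograms, $A_{nh}:=0$ for kernels.*

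PROOF. Where $\chi<1$ we have $\mu\le3a/4$. By Chebyshev's inequality and (2.1), $\int(1-\chi)E|\phi(\tilde f_{nh})|dm=O(s^2)$. On the support of $\chi$,

$$\mu=f+O(h^2),\qquad v=2sg+O(sh).\tag{2.4}$$

We use the mean central limit theorem (Goldstein (2010), Theorem 1.1): if $\xi_i$ are independent and centred with total variance $v^2$, and $\phi$ has Lipschitz constant $1$, then

$$\Big|E\phi\Big(\sum\xi_i\Big)-E\phi(vZ)\Big|\le v^{-2}\sum E|\xi_i|^3.$$

Our summands are bounded by $Cs^2$, so the right hand side is $O(s^2)$. With (2.4) we obtain

$$E\phi(\tilde f_{nh})=E\phi(g^2+2sgZ)+O(h^2+s^2)=E\phi((g+sZ)^2)+O(h^2+s^2).$$

The last expectation is $\psi_s(g)+O(s^2)$, because $g$ is bounded away from $0$ on the support of $\chi$. It remains to integrate and to note that $\theta=\int\chi\,\psi(g)dx$. □

Thus the bias has two parts. The term $S$ arises because sampling noise blurs $\phi$, and the term $A$ because the histogram sees $f$ only on a lattice. Let $L$ be the maximum of $|g'|$ on the support of $\chi$, and put

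$$\rho_\alpha(s):=s^{\alpha+1/2}\quad(\alpha<3/2),\qquad\rho_\alpha(s):=s^2\log(1/s)\quad(\alpha\ge3/2).$$

**LEMMA 2.3.** *Uniformly in $\phi\in\mathcal E_\alpha$ with $|\phi|_\alpha\le1$:*

(a) $|S_{nh}|\le C\rho_\alpha(s)$;

(b) $|A_{nh}|\le Ch^\alpha$;

(c) $|A_{nh}|\le Ch^2+C\exp(-\pi^2s^2/(2L^2h^2))$;

(d) $E|A_{n,Uh}|\le Ch^{\alpha+1/2}$.

PROOF. (a) From $\partial\psi_u/\partial u=u\psi_u''$ we get

$$S_{nh}=\int_0^su\int\chi\,\psi_u''(g)\,dx\,du.\tag{2.5}$$

Also $|\psi_u''|\le Cu^{\alpha-2}$, since $\psi_u''(r)=u^{-1}E[(\psi'(r+uZ)-\psi'(r))Z]$.

Write $\chi$ as a finite sum of smooth functions $\chi_j$, each supported either in an interval without critical points or in a small interval around a single one. In the first case

$$\int\chi_j\psi_u''(g)dx=-\int\psi_u'(g)(\chi_j/g')'dx=O(1).\tag{2.6}$$

In the second case take the critical point to be $0$, so that $|g'(x)|\asymp|x|$. The region $|x|\le\sqrt u$ contributes $O(u^{\alpha-3/2})$. Elsewhere write $\psi_u''(g)=R'/g'$ with $R(x):=\psi_u'(g(x))-\psi_u'(g(0))$. Then $|R(x)|\le C|x|^{2\alpha-2}$ and $|(\chi_j/g')'|\le Cx^{-2}$. Integration by parts bounds this contribution by

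$$Cu^{\alpha-3/2}+C\int_{\sqrt u}^1x^{2\alpha-4}dx .$$

Inserting these bounds into (2.5) gives (a).

(b) The functions $G^y:=\chi\,\psi(g+y)$, $y\in\mathbb R$, have a common compact support and satisfy $|G^y|_\alpha\le C$. A first order expansion about each cell centre gives $|Q_h(G^y)|\le Ch^\alpha$. Now use $A_{nh}=EQ_h(G^{sZ})$.

(c) Write $\mathcal FG(\omega)=\int e^{-i\omega x}G(x)dx$. If $G$ is absolutely continuous with compact support and $G'\in L^2$, Poisson's summation formula gives

$$Q_h(G)=\sum_{k\ne0}\mathcal FG(2\pi k/h).\tag{2.7}$$

By Fourier inversion,

$$A_{nh}=\frac1{2\pi}\int\mathcal F\psi(\omega)e^{-s^2\omega^2/2}\,Q_h(\chi e^{i\omega g})\,d\omega,$$

and $\int|\mathcal F\psi|\le C(\|\psi\|_2+\|\psi'\|_2)\le C$. For $|\omega|>\pi/(Lh)$ we use $|Q_h(\chi e^{i\omega g})|\le C$, which produces the exponential term.

For $|\omega|\le\pi/(Lh)$, the phase $\omega g(x)-2\pi kx/h$ has first derivative at least $\pi|k|/h$ in modulus. Its second and third derivatives are $O(1/h)$. Two integrations by parts bound the $k$th term of (2.7), for $G=\chi e^{i\omega g}$, by $Ch^2/k^2$. This proves (c).

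(d) Let $G=G^y$. We have $\|G'(\cdot+t)-G'\|_2\le C|t|^{\alpha-1}$ for $|t|\le1$. Plancherel's theorem with $t=1/\Omega$ gives

$$\int_{\Omega\le|\omega|\le2\Omega}|\mathcal FG(\omega)|^2d\omega\le C\Omega^{-2\alpha}\qquad(\Omega\ge1).$$

Substituting $\omega=2\pi k/(uh)$ we obtain

$$\int_1^2|\mathcal FG(2\pi k/(uh))|^2du\le C(h/|k|)^{2\alpha+1}.$$

The square roots of these bounds are summable over $k$, so (2.7) yields

$$\int_1^2|Q_{uh}(G^y)|\,du\le Ch^{\alpha+1/2}\qquad\text{uniformly in }y.\tag{2.8}$$

For $H\in[h,2h]$ the noise level $s(n,H)$ lies in $[s/\sqrt2,s]$. The density of $s(n,H)Z$ is therefore at most $\sqrt2$ times that of $sZ$, and

$$|A_{nH}|\le\sqrt2\,E|Q_H(G^{sZ})|.\tag{2.9}$$

Now (d) follows from (2.8) and Fubini's theorem. □

The next lemma shows that these effects do occur.

**LEMMA 2.4.** *In each of the following cases there is a $\phi\in\mathcal E_\alpha$ with $|\phi|_\alpha\le1$, depending on $n$ and $h$, that has the stated property.*

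(a) *For either estimator, if $h\le s$: $\;B_{nH}(\phi)\ge cs^{\alpha+1/2}-Cs^2$ for all $H\in[h,2h]$.*

(b) *For histograms: $\;|B_{nh}(\phi)|\ge ch^\alpha e^{-Cs^2/h^2}-C(h^2+\rho_\alpha(s))$.*

(c) *For histograms, if $s\le ch$: $\;|B_{n,Uh}(\phi)|\ge ch^{\alpha+1/2}-C(h^2+\rho_\alpha(s))$ with probability at least $3/16$.*

PROOF. It suffices to construct $\psi$ with $|\psi|_\alpha\le C$. Let $M:=\max g$.

(a) Take $\psi(r)=s^\alpha\eta((r-M)/s)$, where $\eta\ge0$ is smooth, not identically zero, and supported in $[0,1]$. Then $\theta=0$. For $s/\sqrt2\le u\le s$ we have $\psi_u\ge0$ everywhere and $\psi_u\ge cs^\alpha$ on $[M-s,M]$. The set $\{g\ge M-s\}$ contains an interval of length $c\sqrt s$, which is much larger than $h$. Lemma 2.2 gives the assertion.

For (b) and (c), choose a compact interval $J'\subset(\sqrt a,M)$ without critical values of $g$, and a non-degenerate compact interval $J$ in its interior. Let $\kappa\ge0$ be a Schwartz function with $\kappa\ge1$ on $[-1,1]$ whose Fourier transform has compact support. Put $w:=\epsilon h$, with $\epsilon>0$ fixed below, and $\kappa_j(r):=\kappa(r/w-j)$ for the integers $j$ with $jw\in J$. For $H\in[h,2h]$ and $0\le u\le w$ define

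$$d_j:=Q_H\big(\chi\,(\kappa_j)_u(g)\big).$$

We claim that

$$d_j\ge h/6\quad\text{for at least }c/h\text{ indices }j.\tag{2.10}$$

A monotone branch of $g$ that crosses $J$ contains at least $c/h$ points $lH$ with $g(lH)\in J$, and these values of $g$ are at least $ch$ apart. Each is within $w$ of some $jw\in J$. If $\epsilon$ is small, distinct points give distinct $j$.

For such a $j$ the sum in $Q_H$ is at least $h/3$, since its terms are non-negative and $(\kappa_j)_u(r)\ge\Pr(0\le Z\le1)>1/3$ for $|r-jw|\le w$. The image of $\chi\,dx$ under $g$ has a density on $J'$ bounded by some $C_1$. The integral in $Q_H$ is therefore at most $C_1w\int\kappa+O(w^2)$, which is below $h/6$ if $\epsilon$ is small. This proves (2.10).

We use test functions of the form

$$\psi^*(r)=w^\alpha\sum_je_j\kappa^*(r/w-j),\qquad|e_j|\le1,$$

where $\kappa^*$ ranges over a bounded set in Schwartz space. The derivatives of $\psi^*$ of order $i=0,1,2$ are $O(h^{\alpha-i})$, so $|\psi^*|_\alpha\le C$. Multiply $\psi^*$ by a fixed smooth function that is supported in $J'$ and equals $1$ near $J$. The product $\psi$ is admissible, and $\|\psi-\psi^*\|_\infty=O(h^2)$ by rapid decay. In view of Lemmas 2.2 and 2.3(a), it is enough to bound from below the term $A$ formed with $\psi^*$.

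(b) Let $\lambda:=s/w$ and define $\kappa^*$ by

$$\mathcal F\kappa^*(\omega)=e^{-C\lambda^2}e^{\lambda^2\omega^2/2}\,\mathcal F\kappa(\omega).$$

As $\mathcal F\kappa$ has compact support, these functions are bounded in Schwartz space, uniformly in $\lambda$, if $C$ is large. Smoothing $\kappa^*(\cdot/w-j)$ at level $s$ gives $e^{-C\lambda^2}\kappa_j$. Apply (2.10) with $H=h$ and $u=0$, and let $e_j$ be $1$ for the indices found there and $0$ otherwise. Then

$$A_{nh}=w^\alpha e^{-C\lambda^2}\sum_je_jd_j\ge ch^\alpha e^{-C\lambda^2}.$$

(c) Assume $s\le w$. Take $\kappa^*=\kappa$ and let the $e_j$ be independent random signs. For fixed $H$ and $u=s(n,H)$ we have $A_{nH}=w^\alpha\sum e_jd_j$, and $\sum d_j^2\ge ch$ by (2.10). By the Paley–Zygmund inequality, $|\sum e_jd_j|\ge\frac12(\sum d_j^2)^{1/2}$ with probability at least $3/16$. Fubini's theorem provides one choice of signs for which this holds with probability at least $3/16$ over $H=Uh$. □

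To pass to a function that does not depend on $n$ we use uniform boundedness. Let $H_n=h_n$ or $Uh_n$, and $r_n\ge n^{-1/2}$. Suppose that $T_{nH_n}-\theta=O_P(r_n)$ for every $\phi\in\mathcal E_\alpha$. The bias is a continuous linear functional of $\phi$, so the sets

$$\{\phi:\ \Pr(|B_{nH_n}(\phi)|>Nr_n)\le1/20\text{ for all }n\},\qquad N\in\mathbb N,$$

are closed by Fatou's lemma. By (2.3) they cover $\mathcal E_\alpha$, and by Baire's theorem one of them contains a ball. Taking differences we find a $C$ with

$$\Pr(|B_{nH_n}(\phi)|>Cr_n)\le1/10\qquad\text{for all }n\text{ and all }|\phi|_\alpha\le1.\tag{2.11}$$

Since $1/10<3/16$, this is impossible if one of the lower bounds in Lemma 2.4 is of larger order than $r_n$ along a subsequence.

PROOF OF THEOREM 2.1. Take $\alpha=1$ and write $h=h_n$, $q=nh^3$. Then

$$s^2/h^2=\frac1{4q},\qquad\sqrt n\,s^{3/2}\asymp q^{-1/4},\qquad\sqrt n\,h^{3/2}=q^{1/2}.$$

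(i) We may assume $r_n\ge n^{-1/2}$. Choose $C_2$ so large that the exponential in Lemma 2.4(b) is at least $n^{-1/12}$ whenever $q\ge C_2/\log n$. There are three cases.

- If $q<C_2/\log n$, Lemma 2.4(a) gives a bias of at least $cs^{3/2}\ge cn^{-1/2}(\log n)^{1/4}$.
- If $C_2/\log n\le q\le1$, the main term in Lemma 2.4(b) is at least $cn^{-5/12}(\log n)^{-1/3}$, while $h^2+s^{3/2}=O(n^{-1/2}(\log n)^{1/4})$.
- If $q>1$, that term is at least $ch\ge cn^{-1/3}$, while $h^2+s^{3/2}=o(h)$.

For large $n$ the supremum of the bias over the unit ball is therefore at least $cn^{-1/2}(\log n)^{1/4}$. So (2.11) fails, which proves the first assertion.

For the second assertion note that $4L^2\le\sup f'^2/f$. The exponential in Lemma 2.3(c) is then at most $n^{-1/2}$, and $h^2+s^2=o(n^{-1/2})$, $s^{3/2}\asymp n^{-1/2}(\log n)^{1/4}$. Apply (2.3) and Lemmas 2.1(b), 2.2 and 2.3(a),(c).

(ii) If $q\asymp1$, Lemmas 2.2 and 2.3(a),(d) give

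$$\sqrt n\,E|B_{n,Uh_n}(\phi)|\le C|\phi|_1\qquad(\phi\in\mathcal E_1).$$

For $\phi\in\Phi_2$ the left hand side tends to $0$, by Lemma 2.1(b). Given $\phi=\phi_0+\phi_1\in\Phi_1$, choose $[a,a']$ with the support of $\phi_1$ in its interior. Mollification approximates $\phi_1$ in $|\cdot|_1$ by smooth elements of $\mathcal E_1$. Hence $\sqrt n\,E|B_{n,Uh_n}(\phi)|\to0$, and (2.3) gives (1.1).

If $q\to0$ along a subsequence, Lemma 2.4(a) contradicts (2.11) with $r_n=n^{-1/2}$. If $q\to\infty$ along a subsequence, then $s=o(h)$ there, and Lemma 2.4(c) does the same. □

An ordinary histogram passes through many cell sizes as $n$ grows. This can replace the randomization, at the cost of a small set of sample sizes.

**COROLLARY 2.1.** *Assume* (F), *and let $h_n=c_0n^{-1/3}$ and $\phi\in\Phi_1$. Then $\hat\theta_{nh_n}$ is asymptotically normal along a set of sample sizes of natural density one, which may depend on $f$, $\phi$ and $c_0$.*

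PROOF. Let $\phi\in\mathcal E_1$ with $|\phi|_1\le1$, and put $h=h_{2N}$. For $N\le n<2N$ the intervals $[h_{n+1},h_n]$ lie in $[h,2h]$ and have length of exact order $h/N$. Termwise differentiation gives $|\partial Q_H(G^y)/\partial H|\le C/H$. So (2.8) yields

$$\frac1N\sum_{N\le n<2N}|Q_{h_n}(G^y)|\le C\int_1^2|Q_{uh}(G^y)|du+\frac CN\le CN^{-1/2}.$$

The noise levels for these $n$ lie in $[s/\sqrt2,s]$ with $s=s(N,h_N)$, so the argument for (2.9) applies. With Lemmas 2.2 and 2.3(a) we get

$$\frac1N\sum_{N\le n<2N}\sqrt n\,|B_{nh_n}(\phi)|\le C .$$

Approximation by smooth functions, as above, shows that this average tends to $0$ for every $\phi\in\Phi_1$. A non-negative sequence with this property tends to $0$ along a set of density one. Now use (2.3). □

For kernel estimators the term $A$ is absent, and a range of bandwidths survives.

**THEOREM 2.2.** *Assume* (F). *The estimator $\tilde\theta_{nh_n}$ is asymptotically normal for all $\phi\in\Phi_1$ if and only if $\liminf nh_n^3>0$ and $nh_n^4\to0$.*

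PROOF. Under these conditions $h^2+s^2=o(n^{-1/2})$ and $s^{3/2}=O(n^{-1/2})$. Lemmas 2.2 and 2.3(a) give $\sqrt n|B_{nh_n}(\phi)|\le C|\phi|_1$ on $\mathcal E_1$, and we conclude by approximation as before.

If $\liminf nh_n^3=0$, Lemma 2.4(a) contradicts (2.11) with $r_n=n^{-1/2}$. If $nh_n^4\not\to0$, then $\sqrt nB_{nh_n}(\phi)\not\to0$ for $\phi(t)=t^2$ by Lemma 2.1(c), and (2.3) rules out (1.1). □

The next result shows how the range $1/4<\gamma<1/2$ is recovered as $\phi$ becomes smoother.

**THEOREM 2.3.** *Assume* (F). *Let $1\le\alpha\le2$ and $h_n=c_0n^{-\gamma}$ with $0<\gamma<1$. Put*

$$\gamma_+:=\min\Big\{\frac{2\alpha-1}{2\alpha+1},\frac12\Big\},\qquad
\gamma_-:=\begin{cases}\min\{1/3,\ 1/(2\alpha)\}&\text{for }\hat\theta_{nh_n},\\ \max\{1/4,\ 1/(2\alpha+1)\}&\text{for }\hat\theta_{n,Uh_n},\\ 1/4&\text{for }\tilde\theta_{nh_n}.\end{cases}$$

*If $\gamma_-<\gamma<\gamma_+$, the estimator is asymptotically normal for all $\phi\in\Phi_\alpha$. If $\gamma<\gamma_-$ or $\gamma>\gamma_+$, it fails to be $\sqrt n$-consistent for some $\phi\in\Phi_\alpha$.*

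PROOF. We have $s\asymp n^{-(1-\gamma)/2}$, so $h^2+\rho_\alpha(s)=o(n^{-1/2})$ for $1/4<\gamma<\gamma_+$. For deterministic cell sizes, $A$ is $o(n^{-1/2})$ by Lemma 2.3(b) if $\gamma>1/(2\alpha)$, and by Lemma 2.3(c) if $\gamma>1/3$. For random cell sizes and $\gamma>1/(2\alpha+1)$ use Lemma 2.3(d). The first assertion follows from Lemmas 2.1(b), 2.2 and 2.3(a) and from (2.3).

If $\gamma<1/4$ or $\gamma>1/2$, the function $t^2$ is a counterexample by Lemma 2.1(c). If $\gamma_+<\gamma\le1/2$, then $\alpha<3/2$ and $h=o(s)$, and Lemma 2.4(a) contradicts (2.11).

Finally let $1/4\le\gamma<\gamma_-$, so that $s=o(h)$. For deterministic cell sizes we then have $\alpha<2$, and Lemma 2.4(b) gives a bias of order $h^\alpha$. For random ones we have $\alpha<3/2$, and Lemma 2.4(c) gives the order $h^{\alpha+1/2}$. In both cases (2.11) fails with $r_n=n^{-1/2}$. □

Our last theorem also removes the continuity of $\phi'$. The variance in (1.1) is finite only if $\phi'$ is locally square integrable on the non-critical levels in $(0,\max f)$, so at these levels its condition cannot be weakened.

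**THEOREM 2.4.** *Assume* (F) *and $h_n\asymp n^{-1/3}$. Let $\phi$ be the sum of an element of $\Phi_1$ and an absolutely continuous function $\phi_2$ with $\phi_2'\in L^2$, whose support is compact in $(0,\infty)$ and contains no critical value of $f$. Then $\hat\theta_{n,Uh_n}$ and $\tilde\theta_{nh_n}$ are asymptotically normal.*

PROOF. Let $D\subset[a,a']$ be a finite union of compact intervals, without critical values, that contains the support of $\phi_2$ in its interior. With $H_n=Uh_n$ for histograms and $H_n=h_n$ for kernels, we show that

$$\sqrt n\,E\big|T_{nH_n}-\theta-(P_n-P)(\phi'\circ f)\big|\le C\|\phi'\|_2\tag{2.12}$$

for all absolutely continuous $\phi$ supported in $D$. For smooth $\phi$ the left hand side tends to $0$ by Lemma 2.1, and by mollification it then does so for $\phi_2$. The theorem follows by linearity and the proofs of Theorems 2.1(ii) and 2.2.

Let $\|\phi'\|_2\le1$ and $h\asymp s\asymp n^{-1/3}$. In what follows $t\in D$, and $x$ is in the support of $\chi$ unless stated otherwise. Put $W(x,t):=(1+|t-f(x)|/s)^{-3}$. As $D$ contains no critical value, the set of $x$ with $|f(x)-t|\le r$ has $m$-measure at most $C(r+h)$. Hence

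$$\int_{\operatorname{supp}\chi}W(x,t)\,m(dx)\le Cs.\tag{2.13}$$

Let $\mathcal N$ be the standard normal distribution function. By Nagaev (1965), the distribution function of a standardized sum of independent and identically distributed variables differs from $\mathcal N$ at $z$ by at most $C\ell(1+|z|)^{-3}$, where $\ell$ is the third-moment Lyapunov ratio. Here $\ell\le Cs$, so

$$\big|\Pr(\tilde f_{nh}(x)\le t)-\mathcal N((t-\mu)/v)\big|\le CsW(x,t).\tag{2.14}$$

The same holds for $f^-$, with its own mean and variance.

*The bias.* Let $z:=(t-f)/(2sg)$. By (2.4), the numbers $(t-\mu)/v$ and $(\sqrt t-g)/s$ differ by at most $Cs(1+z^2)$, and all points between them have modulus at least $c|z|-C$. We may therefore replace the first by the second in (2.14). Since

$$E\phi(\tilde f_{nh})=\int\phi'(t)\Pr(\tilde f_{nh}>t)dt,\qquad\psi_s(g)=\int\phi'(t)\Pr(g+sZ>\sqrt t)dt,$$

(2.13) shows that Lemma 2.2 remains valid. Its bound for the region $\chi<1$ needs only $\|\phi\|_\infty\le C$.

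In (2.5), take the $\chi_j$ around the critical points so narrow that $g$ stays away from $\{\sqrt t:t\in D\}$ on their supports. Then $\psi_u''(g)=O(1)$ there. For the other $\chi_j$, (2.6) holds because $\|\psi_u'\|_1\le C$. So $S_{nh}=O(s^2)$.

For $\alpha=1$ the proof of Lemma 2.3(d) uses only $\|(G^y)'\|_2\le C$. This follows by substitution on the finitely many monotone branches of $g$. Altogether $E|B_{nH_n}(\phi)|\le Cn^{-1/2}$.

*The variance.* Inequality (2.2) remains valid, and $f(X_n)$ has a bounded density on $D$. It therefore suffices to show that $Y$ has one too. By the definition of $Y$, its density at $t$ is

$$n\int\Pr\big(f^-(x)<t\le\tilde f_{nh}(x)\big)\,m(dx)\le Cnh\int\Pr\big(t-Cs^2\le f^-(x)<t\big)\,m(dx).$$

On the support of $\chi$ the last probability is at most $CsW(x,t)$, by (2.14) for $f^-$. Elsewhere it is at most $Cv(x)^2$, by Chebyshev's inequality. By (2.13) and (2.1) the density is at most $Cnhs^2\le C$. This proves (2.12). □

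For example, Theorem 2.4 covers $\phi(t)=\max\{t-t_0,0\}$ and $\phi(t)=|t-t_0|^\beta-t_0^\beta$ with $1/2<\beta\le1$, at any non-critical level $t_0>0$.

## 3. Discussion

The results come from two competing errors. For continuously differentiable $\phi$, the noise at a mode produces a worst-case bias of order $s^{3/2}$, which is $O(n^{-1/2})$ only if $h$ is at least of order $n^{-1/3}$. The lattice of cell centres produces an error of order $h$, which is damped sufficiently only if $h$ is at most of order $(n\log n)^{-1/3}$. These requirements miss each other by a logarithmic factor. Randomization reduces the second error to $h^{3/2}$, and the requirements then meet at $h\asymp s$. This is also the balance of bias and noise that determines the optimal cell size for estimating $f$.

By Theorem 2.3, ordinary histograms and kernel estimators admit the same range of exponents only for $\alpha=2$. With a random cell size the ranges agree for all $\alpha\ge3/2$, and both are then $1/4<\gamma<1/2$.

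The functions that defeat a deterministic sequence of cell sizes depend on $f$ and on the sequence. They are not rare, however. By the Banach–Steinhaus theorem they form a residual subset of $\mathcal E_1$, so a single $\phi$ defeats any given countable family of sequences.

The non-degeneracy in (F) cannot simply be dropped. If $f''$ vanishes at a global maximum, then $\{g\ge M-s\}$ contains an interval of length $cs^{1/3}$. The proofs of Lemmas 2.2 and 2.4(a) still apply and give a bias of at least $cs^{4/3}$ for $\alpha=1$. Random cell sizes of order $n^{-1/3}$ then fail for some $\phi\in\Phi_1$.

All our statements concern a fixed density and the plug-in estimators; they are not minimax results. We have not decided the endpoints in Theorem 2.3 for $\alpha>1$. Singularities of $\phi$ at $0$, as for the entropy, interact with the tails of $f$ and are not covered.
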